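# Strong Directed Formulations for Network Design with Few Commodities

Claude

*Autonomous unpublished manuscript*

The directed formulation of Magnanti and Raghavan gives strong bounds for network design problems with connectivity requirements (NDC), but its number of commodities grows linearly with the number of required nodes. We study how much of this strength a relaxation with few commodities can retain when it is drawn at random without knowledge of the costs.

1. For a unitary problem with $n$ nodes and $h$ classes of requirement at least two, and any integer $\ell\ge1$, we construct a relaxation with $O((h+8^\ell)\log^3 n)$ commodities. For each fixed cost vector, it attains at least $\ell/(\ell+1)$ of the directed bound with probability at least $1-1/n$.
2. The exponential dependence on $\ell$ is necessary for *flow relaxations*, in which a single norm links the flows to the edge variables. For the Steiner tree problem with $K$ commodities and $\log^4 n\le K\le n^{1/3}$, the best expected fraction of the directed bound that they can guarantee is $1-\Theta(1/\log K)$.
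3. For the nonunitary problem with $P$ pairs of requirement two, flow relaxations need $\Omega(\sqrt P)$ commodities to guarantee any fixed fraction above one half of the cutset bound.

We also disprove the conjecture that the directed formulation for unitary problems is independent of its root.

**Keywords:** network design; directed formulations; Steiner tree problem; multicommodity flows; randomized formulations; lower bounds

## 1. INTRODUCTION

Exact methods for designing reliable networks depend on linear programming bounds, and the strong flow models that supply these bounds are large. This article studies the tradeoff between size and strength for the following problem.

**Network Design Problem with Connectivity Requirements (NDC):** The data are a graph $G=(N,E)$, costs $c_e\ge0$, bounds $b_e\in\{1,2,\dots,\infty\}$, and symmetric integer requirements $r_{ij}\ge0$. A *design* installs an integer number $x_e\le b_e$ of copies of each edge so that every pair $i,j$ is joined by $r_{ij}$ edge-disjoint paths. The goal is a design of least cost.

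A *terminal* is a node with some positive requirement. The problem is *unitary* if the pairs with positive requirement connect all the terminals. In the survivable network design problem, each node has a type $r_i$ and $r_{ij}=\min\{r_i,r_j\}$. Types in $\{0,1\}$ give the Steiner tree problem, and types in $\{0,1,2\}$ give the low connectivity problem (NDLC).

Wong [23] introduced a directed model for the Steiner tree problem. Its bound is that of the bidirected cut relaxation. Byrka et al. [4] proved that this relaxation has integrality gap below 2, and Paschmanns and Traub [19] lowered the estimate to 1.898. Hypergraphic relaxations have gap at most $\ln 4$, but are much larger [10]. Magnanti and Raghavan [17] extended the directed model to all unitary problems and developed a related model for nonunitary ones. For Steiner forests, Schmidt et al. [21] gave more tractable directed models, and Lu and An [16] proved a gap below 2 for a bidirected relaxation.

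Size is a recurring concern in this work. Using a result of Gomory and Hu [11], Magnanti and Raghavan reduce the number of commodities for unitary problems to at most two per terminal. Their model still has $\Theta(|N||E|)$ variables when a constant fraction of the nodes are terminals. The usual aggregation into one commodity gives a small model with a weak bound. Some cut relaxations can be approximated in nearly linear time [5], but such algorithms react to the costs and do not provide a small model that can be written down in advance.

We first show that polylogarithmically many commodities recover any fixed fraction below one of the directed bound for the Steiner tree and NDLC problems. The result extends to unitary problems with few connectivity classes. The relaxation is random and does not depend on the costs. It is valid for every outcome, and strong with high probability for each fixed cost vector.

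Next, we show that the resulting tradeoff has the best possible order for the Steiner tree problem, within the class of flow relaxations defined in Section 2.2. The obstruction lies in the partition inequalities, one of the families that Magnanti and Raghavan obtain by projection. Finally, we show that problems with many independent pairs need polynomially many commodities. Table 1 summarizes the results.

**TABLE 1.** Strength of random flow relaxations that do not depend on the costs.

| Problem | Commodities | Guaranteed fraction |
|---|---|---|
| Spanning tree, Steiner tree, NDLC | $O(8^\ell\log^3n)$ | $\ell/(\ell+1)$ of the directed bound, with high probability |
| Unitary, $h$ classes | $O((h+8^\ell)\log^3n)$ | the same |
| Steiner tree | $2\le K\le n^{1/3}$ | at most $1-\Omega(1/\log K)$ of the directed bound |
| $P$ pairs of requirement 2 | $o(\sqrt P)$ | at most $1/2+o(1)$ of the cutset bound |

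We borrow several tools. Sampling terminals to isolate a cut comes from minimum cut algorithms [1, 13]. The coloring step is color coding [2], the tree decomposition adapts one of Borchers and Du [3], and the use of Helly's theorem with sampled constraints follows Clarkson [7]. Lemma 3.3, which handles requirements above one, is a direct consequence of the Lovász–Cherkassky theorem. Our lower bounds use John's theorem as it is used to bound matrix rank [14]. To our knowledge, the reduction of the directed model and the lower bounds are new.

Section 2 describes the formulations. Section 3 constructs the small relaxation, and Section 4 proves the matching lower bound. Section 5 treats nonunitary problems, and Section 6 concludes.

### 1.1. Notation

Let $n=|N|$ and $m=|E|$, and let $T$ be the set of terminals. We assume that a design exists. Each edge $\{i,j\}$ gives arcs $(i,j)$ and $(j,i)$. For $S\subset N$, the set $\delta(S)$ contains the edges with exactly one end in $S$, and $\delta^-(S)$ contains the arcs entering $S$. We write $x(F)=\sum_{e\in F}x_e$. The largest requirement between $S$ and $N\setminus S$ is $\operatorname{econ}(S)$. A set $S$ *splits* $W$ if both $W\cap S$ and $W\setminus S$ are nonempty. The symbol $\log$ denotes the logarithm to base 2.

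A *class* is a set $W$ of at least two nodes that, for some $k\ge2$, is a connected component of the graph of pairs with $r_{ij}\ge k$. Let $k_W$ be the largest such $k$, and let $h$ be the number of classes. If $S$ splits $W$, then $\operatorname{econ}(S)\ge k_W$. If $\operatorname{econ}(S)\ge2$, then $S$ splits a class with $k_W=\operatorname{econ}(S)$. We have $h=0$ for Steiner trees and $h\le1$ for NDLC. For survivable network design, $h$ is at most the number of distinct types above one.

## 2. FORMULATIONS FOR THE NDC PROBLEM

### 2.1. The Directed Bound

The *cutset bound* is the minimum of $cx$ subject to $0\le x\le b$ and $x(\delta(S))\ge\operatorname{econ}(S)$ for all $S$. For a unitary problem with a root $\rho\in T$, the linear relaxation of formulation (4) of [17] is at least as strong.

**Directed Cut Formulation:**

$$
\begin{aligned}
\text{Minimize}\quad & cx\\
\text{subject to}\quad
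& y(\delta^-(S))\ge \operatorname{econ}(S)/2 &&\text{if }\operatorname{econ}(S)\ge2,\\
& y(\delta^-(S))\ge1 &&\text{if }\operatorname{econ}(S)=1,\ \rho\notin S,\\
& y_{ij}+y_{ji}\le x_{ij}\le b_{ij},\quad y\ge0 .
\end{aligned}\tag{1}
$$

We call its value $Z_{\rm dir}(c)$ the *directed bound*. Magnanti and Raghavan conjectured that the projection of (1) onto $x$ does not depend on $\rho$.

**Proposition 2.1.** *There is a unitary problem in which two roots, each belonging to a class, give different directed bounds.*

**Proof.** Take the complete bipartite graph with sides $\{\rho,s,t\}$ and $\{v_1,v_2,v_3\}$, with unit costs. Attach a triangle of zero-cost edges at $\rho$, and let $b=1$. The requirement is 2 within the triangle and between $s$ and $t$, and is 1 for all other pairs.

Set $y=1/2$ on the arcs of the triangle and $y=0$ on the arcs $(v_i,\rho)$. Set $y=1/3$ on the other fifteen arcs. These capacities carry one unit in either direction between any pair of requirement 2. They also carry one unit from $\rho$ to every node. For example, $v_1$ is reached directly, through $v_2,s$, and through $v_3,t$. The bound with root $\rho$ is therefore at most 5.

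With root $s$, one unit must enter the triangle and each of the five other nodes. This includes $s$, since $\operatorname{econ}(\{s\})=2$. The bound is therefore at least 6. ∎

From now on the root is arbitrary but fixed.

### 2.2. Flow Relaxations

With $K$ commodities, let $f_{ij}=-f_{ji}\in\mathbb R^K$ be the vector of net flows from $i$ to $j$. Let $\sigma_j(f)=\sum_i f_{ij}$ be the net inflow at $j$. Choose any norm $\|\cdot\|$ on $\mathbb R^K$ and any convex set $\mathcal D\subseteq(\mathbb R^K)^N$.

**Flow Relaxation with $K$ Commodities:**

$$
z(c)=\inf\{cx:\ \|f_{ij}\|\le x_{ij}\text{ for all }\{i,j\}\in E,\ \ \sigma(f)\in\mathcal D\}.\tag{2}
$$

We require that every design $x$ be feasible in (2) together with some flow, which we call a *certificate* for $x$. A *random* flow relaxation is drawn from a distribution that may depend on the graph and the requirements, but not on $c$. Our lower bounds concern complete graphs with $b=\infty$. Our construction also allows finite $b$, by adding the constraints $x\le b$.

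The undirected flow model of [17] has the form (2) with the maximum norm. Its improved model for unitary problems has this form with the norm $\max_k (f^k)^++\max_k(f^k)^-$. In both, $\mathcal D$ is a single point. We allow variable supplies and arbitrary convex constraints among them.

**Lemma 2.2.** *Let $G$ be complete. For each $c\ge0$ there are vectors $\pi_i\in\mathbb R^K$ such that $\|\pi_j-\pi_i\|_*\le c_{ij}$ for every edge, where $\|\cdot\|_*$ is the dual norm, and*

$$\sum_{\{i,j\}\in E}(\pi_j-\pi_i)\cdot f_{ij}\ge z(c)\quad\text{for every certificate }f.$$

**Proof.** If $z(c)=0$, take $\pi=0$. Otherwise, work in the space of vectors $\sigma$ with $\sum_i\sigma_i=0$. On this space,
$$\psi(\sigma)=\inf\Big\{\sum_e c_e\|f_e\|:\sigma(f)=\sigma\Big\}$$
is a seminorm. The open convex set $\{\psi<z(c)\}$ contains the origin and misses $\mathcal D$. Hence some linear function $\sum_i\pi_i\cdot\sigma_i$ is less than $z(c)$ on this set and at least $z(c)$ at every point of $\mathcal D$ in the space. The latter property is the displayed inequality. By homogeneity, the linear function is at most $\psi$. Applying this to flows on a single edge gives the bound on the dual norm. ∎

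In particular, $\pi$ is constant on any set connected by zero-cost edges.

Let $|\cdot|$ denote the Euclidean norm. By John's theorem [12], after a linear change of coordinates we have $|f|\le\|f\|\le\sqrt K|f|$. In Sections 4 and 5 we may therefore assume

$$\|f\|\le1\ \Rightarrow\ |f|\le1,\qquad \|\nu\|_*\le1\ \Rightarrow\ |\nu|\le\sqrt K.\tag{3}$$

## 3. A SMALL DIRECTED FORMULATION FOR UNITARY PROBLEMS

### 3.1. Separating the Bridges

We use an undirected variable $w$ for edges that lie on cycles and a directed variable $a$ for bridges. Write $y_{ij}=w_{ij}/2+a_{ij}$, and consider the system

$$w(\delta(S))\ge k_W\quad\text{for every class }W\text{ and every }S\text{ that splits }W,\tag{4a}$$

$$y(\delta^-(S))\ge1\quad\text{whenever }\rho\notin S\text{ and }S\cap T\ne\emptyset,\tag{4b}$$

$$0\le w\le b,\qquad a\ge0.\tag{4c}$$

The *cost* of $(w,a)$ is $\sum_{\{i,j\}}c_{ij}(y_{ij}+y_{ji})$. We will later need to enlarge $a$, so it is important that $a$ has no upper bound.

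**Lemma 3.1.** *Every solution of (4) costs at least $Z_{\rm dir}(c)$.*

**Proof.** Lower $w$ to a minimal nonnegative solution of (4a). Add half of each decrease to $a_{ij}$ and half to $a_{ji}$, so that $y$ is unchanged. Then lower $a$ to a minimal nonnegative solution of (4b). The cost has not increased, and $y$ satisfies the cut constraints of (1). It remains to show that $x_e=y_{ij}+y_{ji}$ is at most $b_e$ for each edge $e=\{i,j\}$.

If $a_{ij}=a_{ji}=0$, then $x_e=w_e\le b_e$.

If both are positive, then $(i,j)$ enters a set $X$ that is tight in (4b), and $(j,i)$ enters a tight set $X'$. Both ends of $e$ lie in $X\cup X'$. Thus $1\le y(\delta^-(X\cup X'))\le2-x_e$, and $x_e\le1$.

Finally, suppose $a_{ij}>0=a_{ji}$, and let $(i,j)$ enter the tight set $X$. Then $a_{ij}+w(\delta(X))/2\le1$. It suffices to prove $w(\delta(X))\ge2w_e$, and we may assume $w_e>0$. By minimality, there are a class $W$ and a set $Z$ splitting $W$ with $e\in\delta(Z)$ and $w(\delta(Z))=k_W$. Since $w(\delta(X))<2$, the set $X$ does not split $W$. Let $Y$ be whichever of $X$ and $N\setminus X$ misses $W$. Complement $Z$ if necessary so that it contains the end of $e$ outside $Y$. Then $Z\cup Y$ splits $W$ and contains both ends of $e$. Therefore
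$$k_W\le w(\delta(Z\cup Y))\le (k_W-w_e)+(w(\delta(X))-w_e),$$
as required. ∎

### 3.2. Serving Many Terminals with One Commodity

Let $Q\subseteq N$ have a distinguished node $q_0$, and let $\kappa\ge2$ be an integer. Choose a family $\Phi$ of colorings $\varphi:Q\to\{1,\dots,\kappa^2\}$ such that every set of at most $\kappa$ nodes receives distinct colors under some $\varphi$. A random coloring fails on a given set with probability less than $1/2$, and there are at most $n^\kappa$ nonempty sets to consider. Thus $\lceil\kappa\log n\rceil$ colorings suffice. Explicit families of size $\kappa^{O(1)}\log n$ are given in [18].

We create one commodity for each coloring $\varphi$ and color $\gamma$. It has arc flows $g^{\varphi,\gamma}$ and net inflows $\sigma^{\varphi,\gamma}$. For arc capacities $u$ and a demand $d$, define the following system.

**Block $\mathcal B(Q,\kappa,d,u)$:**

$$
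\begin{aligned}
&\textstyle\sum_{\varphi\in\Phi}u^\varphi\le u,\qquad 0\le g^{\varphi,\gamma}\le u^\varphi &&\text{for all }\varphi,\gamma,\\
&\sigma^{\varphi,\gamma}_v=0&&\text{for all }\varphi,\gamma\text{ and }v\notin Q,\\
&\textstyle\sum_{\varphi\in\Phi}\sigma_t^{\varphi,\varphi(t)}\ge d&&\text{for all }t\in Q\setminus\{q_0\}.
\end{aligned}\tag{5}
$$

A *piece* consists of a source in $Q$, a set of sinks in $Q$ different from the source, and an arc set containing a directed path from the source to each sink. Its *order* is one plus its number of sinks. A *$(\kappa,d)$-cover within $u$* assigns nonnegative weights to pieces of order at most $\kappa$ so that:

- the pieces containing an arc $(i,j)$ have total weight at most $u_{ij}$; and
- each $t\in Q\setminus\{q_0\}$ is a sink of pieces of total weight at least $d$.

**Lemma 3.2.** *(a) If a $(\kappa,d)$-cover within $u$ exists, then (5) is feasible. (b) If (5) is feasible and $S\cap Q=\{t\}$ with $t\ne q_0$, then $u(\delta^-(S))\ge d$.*

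**Proof.** (a) Assign each piece to a coloring $\varphi$ that gives its source and sinks distinct colors. Let $u^\varphi$ be the total arc load of the pieces assigned to $\varphi$. For each such piece and each of its sinks $t$, send the weight of the piece from its source to $t$ along a path in the piece, using commodity $(\varphi,\varphi(t))$.

A piece contributes at most one path to any commodity, so $g^{\varphi,\gamma}\le u^\varphi$. A piece with source $t$ contributes nothing to commodity $(\varphi,\varphi(t))$. The last sum in (5) thus equals the weight of the pieces having $t$ as a sink.

(b) Flow is conserved at every node of $S$ other than $t$. Hence $\sigma_t^{\varphi,\varphi(t)}\le u^\varphi(\delta^-(S))$. Sum over $\varphi$. ∎

### 3.3. Constructing Covers

**Lemma 3.3.** *Let $w\ge0$ be an integer edge vector with $w(\delta(S))\ge k$ whenever $S$ splits $Q$. Then there is a $(2,k/2)$-cover within the capacities $u_{ij}=w_{ij}/2$.*

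**Proof.** We may assume $|Q|\ge2$. The theorem of Lovász [15] and Cherkassky [6] provides a fractional packing in $w$ of paths between distinct nodes of $Q$ with the following property. For each $t\in Q$, the paths ending at $t$ have total weight equal to the minimum capacity of a cut separating $t$ from $Q\setminus\{t\}$. Use each path in both directions, with half its weight in each. ∎

An arborescence is harder to cover, since its paths to many terminals may share one arc. We reduce this sharing by allowing a little flow against the arcs.

**Lemma 3.4.** *Let $F$ be an arborescence rooted at $q_0$ that contains $Q$, and let $\ell\ge1$ be an integer. There is a $(2^\ell+1,1)$-cover within the capacities that equal $1$ on the arcs of $F$, $1/\ell$ on their reversals, and $0$ elsewhere.*

**Proof.** Delete the arcs that lead to no node of $Q$, and break $F$ apart at the nodes of $Q$. Each resulting subtree has a top node in $Q$ with one outgoing arc, leaves in $Q$, and inner nodes outside $Q$. The subtrees are arc-disjoint, and each node of $Q\setminus\{q_0\}$ is a leaf of exactly one. We can therefore treat them separately.

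Suppress inner nodes with one child, and expand those with more than two children using dummy arcs. Every inner node now has a left and a right child. The arcs of this binary tree represent arc-disjoint, possibly empty, paths of $F$.

The *spine* of an inner node $v$ goes to the left child of $v$ and then follows right children to a leaf $\lambda(v)$. Any arc of the spine determines $v$: start with that arc and climb until a left arc has been traversed. Hence the spines are arc-disjoint and the leaves $\lambda(v)$ are distinct. For the top node $v$, let the spine be empty and let $\lambda(v)=v$.

Choose a residue modulo $\ell$ uniformly at random. *Mark* the top node and all inner nodes whose depth has that residue. Assign each leaf $t$ to its nearest marked ancestor $v$ with $\lambda(v)\ne t$. For each marked $v$, form a piece with source $\lambda(v)$, with the leaves assigned to $v$ as sinks, and with the tree paths from the source to these sinks as arcs. Each of these paths climbs part of the spine of $v$ and then descends on arcs outside that spine.

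*Order.* There are at most $2^\ell$ leaves and marked nodes whose nearest marked proper ancestor is $v$. Every sink of $v$ is either such a leaf or equals $\lambda(v')$ for such a marked node $v'$. The piece thus has order at most $2^\ell+1$.

*Reversed arcs.* An arc is used backward only if it lies on the spine of a marked inner node, and then only by the piece of that node. This has probability at most $1/\ell$.

*Forward arcs.* Consider an arc $e$, and let $v$ be the nearest marked node at or above its tail. Suppose the piece of another node uses $e$ forward on the way to a sink $t$. That node is above $v$, so the assignment of $t$ skipped $v$. Thus $t=\lambda(v)$. This identifies the piece uniquely and shows that $e$ lies on the spine of $v$, which the piece of $v$ never uses forward. At most one piece therefore uses $e$ forward.

Every leaf is a sink of exactly one piece. Averaging over the $\ell$ residues gives the cover. ∎

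### 3.4. The Sampled Formulation

Let $J=\lceil6\ln((3m+1)n)\rceil$. For a set $W$ with a distinguished node $q_0$, draw $J$ independent *samples* for each $j=0,\dots,\lceil\log n\rceil$. Such a sample contains $q_0$, and contains each other node of $W$ independently with probability $2^{-j}$.

Suppose $S$ meets $W$ and omits $q_0$. Let $s=|S\cap W|$, and choose $j$ with $2^{j-1}<s\le2^j$. A sample $Q$ at this rate has $|S\cap Q|=1$ with probability
$$s2^{-j}(1-2^{-j})^{s-1}\ge \frac1{2e}>\frac16 .$$
Consequently,

$$\Pr[\text{no sample }Q\text{ has }|S\cap Q|=1]\le e^{-J/6}\le\frac1{(3m+1)n}.\tag{6}$$

Draw samples from $T$ with distinguished node $\rho$. Separately, draw samples from each class with an arbitrary distinguished node.

**Sampled Directed Formulation:**

$$
\begin{aligned}
\text{Minimize}\quad&cx\\
\text{subject to}\quad
&w_{ij}+a_{ij}+a_{ji}\le x_{ij}\le b_{ij},\qquad w,a\ge0,\\
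&y_{ij}=w_{ij}/2+a_{ij},\qquad \hat y_{ij}=y_{ij}+y_{ji}/\ell,\\
&\mathcal B(Q,\,2^\ell+1,\,1,\,\hat y)\quad\text{for each sample }Q\text{ of }T,\\
&\mathcal B(Q,\,2,\,k_W/2,\,w/2)\quad\text{for each class }W\text{ and each sample }Q\text{ of }W.
\end{aligned}\tag{7}
$$

Each block has its own auxiliary variables.

**Theorem 3.5.** *For every unitary NDC problem and integer $\ell\ge1$, formulation (7) has $K=O((h+8^\ell)\log^3n)$ commodities and $O(K(m+n))$ variables and constraints. For every outcome of the sampling, every design is feasible in (7). For each fixed $c\ge0$, with probability at least $1-1/n$, the value of (7) is at least*
$$\frac{\ell}{\ell+1}\,Z_{\rm dir}(c).$$

**Proof.** *Size.* Each set has $O(\log^2n)$ samples, and a block has $O(\kappa^3\log n)$ commodities.

*Validity.* Let $x$ be a design, and consider the connected component of its multigraph that contains $T$. Let $w$ count the edge copies in this component that are not bridges. Let $a$ be the incidence vector of its bridges, directed away from $\rho$. A path between two nodes of requirement at least two uses no bridge, so $w$ satisfies (4a). Lemmas 3.3 and 3.2(a) show that the blocks for the classes are feasible.

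By Robbins' theorem [20], each 2-edge-connected component has a strongly connected orientation. Together with the directed bridges, these orientations form a digraph $D_1$. Reversing them inside the 2-edge-connected components gives a digraph $D_2$. The vector $y$ is the average of the arc multiplicities of $D_1$ and $D_2$, and each digraph contains an arborescence from $\rho$ that reaches all of $T$. Average the two covers given by Lemma 3.4. The result lies within $\hat y$, so the remaining blocks are feasible.

*Strength.* Let $C\subseteq\mathbb R^{3m}$ be the convex set of pairs $(w,a)$ that satisfy (4c) and cost less than $Z_{\rm dir}(c)$. By Lemma 3.1, no point of $C$ satisfies all of (4a) and (4b). By Helly's theorem, there is a list of at most $3m+1$ of these inequalities that no point of $C$ satisfies simultaneously. The list does not depend on the samples. In each listed inequality (4a), complement $S$ if necessary so that it omits the distinguished node of $W$.

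By (6), with probability at least $1-1/n$, every listed set $S$ meets an appropriate sample in exactly one node. Suppose this happens, and take any solution of (7). Put $\hat a_{ij}=a_{ij}+y_{ji}/\ell$, so that $\hat y_{ij}=w_{ij}/2+\hat a_{ij}$. By Lemma 3.2(b), the pair $(w,\hat a)$ satisfies every listed inequality. It also satisfies (4c), so it costs at least $Z_{\rm dir}(c)$. Its cost is at most $(1+1/\ell)\,cx$. ∎

When $b=\infty$, formulation (7) has the form (2). Its node constraints involve only net inflows. Its edge constraints are homogeneous, identical on all edges, and unchanged when $i$ and $j$ are exchanged. The least $x_{ij}$ that permits a given vector of net flows is finite and vanishes only at zero, so it is a norm of that vector.

The directed bound is exact for spanning trees [8] and is within a factor 1.898 of the optimum for Steiner trees [19]. We obtain the following consequence.

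**Corollary 3.6.** *For fixed $\varepsilon>0$, the Steiner tree problem has a random linear relaxation of size $O((m+n)\log^3n)$ that does not depend on the costs. For each fixed cost vector, with probability at least $1-1/n$, the integer optimum is at most $1.898+\varepsilon$ times its value. For spanning trees the factor is $1+\varepsilon$.*

## 4. A MATCHING LOWER BOUND FROM PARTITION INEQUALITIES

Consider a Steiner tree problem on a complete graph. Partition the nodes into $p$ parts, each containing a terminal. Give cost 0 to edges within a part and cost 1 to all others. The integer optimum is $p-1$. So is the directed bound, since one unit must enter every part that does not contain the root.

We construct a random partition together with an optimal tree. A certificate for the tree is chosen without knowing the partition. We show that its flow on the central edge of the tree contributes little to the sum in Lemma 2.2.

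### 4.1. Random Hierarchies

Divide the terminals into $2^{\ell+1}$ nonempty *groups*. A *hierarchy of height 0* is a group. A *hierarchy of height $j+1$* is an unordered pair of hierarchies of height $j$ with no group in common, called its *halves*.

Choose uniformly an ordered pair $(L_\ell,R_\ell)$ of hierarchies of height $\ell$ that together use all the groups. For $j=\ell-1,\dots,0$, let $L_j$ be a uniformly random half of $L_{j+1}$, and let $A_j$ be the other half. Independently, let $R_j$ be a uniformly random half of $R_{j+1}$, and let $B_j$ be the other half. Define

$$X_j=\big(L_j,\ R_j;\ \{A_j,B_j\},\dots,\{A_{\ell-1},B_{\ell-1}\}\big).$$

The pairs in braces are unordered, so $X_j$ does not record which side each discarded half came from. The sequence $X=(X_\ell,\dots,X_0)$ is a Markov chain. Call a vector-valued function of $X_j$ *odd* if it changes sign when $L_j$ and $R_j$ are exchanged.

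**Lemma 4.1.** *If $g$ is an odd function of $X_0$, then*
$$\mathbb E\,\big|\mathbb E[g\mid X_\ell]\big|^2\le2^{-\ell}\,\mathbb E|g|^2 .$$

**Proof.** By the Markov property, it suffices to prove the following. If $g$ is an odd function of $X_j$, then $g'=\mathbb E[g\mid X_{j+1}]$ is odd and $\mathbb E|g'|^2\le\frac12\mathbb E|g|^2$.

Condition on the unordered pairs with index above $j$ and on the set $\{L_j,R_j,A_j,B_j\}$. This information is determined by either $X_j$ or $X_{j+1}$. Number the four hierarchies $1,\dots,4$. The experiment is invariant under permutations of the groups. Thus $X_j$ is now a uniform ordered pair $(a,b)$ of distinct numbers, and $X_{j+1}$ is determined by a uniform two-element subset, namely the halves of $L_{j+1}$.

Write $g_{ab}=-g_{ba}$ for the values of $g$. Let $d_a=\sum_{b\ne a}g_{ab}$ and $\Delta=\sum_a|d_a|^2$. Then $\sum_ad_a=0$. On the subset $\{1,2\}$,
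$$g'=\tfrac14(g_{13}+g_{14}+g_{23}+g_{24})=\tfrac14(d_1+d_2),$$
and similarly on the other subsets. Hence $g'$ is odd. Since $\sum_{a<b}|d_a+d_b|^2=2\Delta$, we have $\mathbb E|g'|^2=\Delta/48$.

Also $\sum_{a<b}|d_a-d_b|^2=4\Delta$. By the Cauchy–Schwarz inequality,
$$\Delta=\sum_{a<b}g_{ab}\cdot(d_a-d_b)\le\big(6\,\mathbb E|g|^2\big)^{1/2}(4\Delta)^{1/2}.$$
Thus $\Delta\le24\,\mathbb E|g|^2$, which proves the claim. ∎

### 4.2. The Lower Bound

**Theorem 4.2.** *Let $K\ge1$ and $\ell=\lceil\log K\rceil+4$. Consider a Steiner tree problem on a complete graph with at least $2^{\ell+1}$ terminals and at least $(\ell+1)4^{\ell+1}$ other nodes. There is a distribution on 0–1 cost vectors, each with directed bound and integer optimum $2\ell+1$, such that every flow relaxation with at most $K$ commodities satisfies*
$$\mathbb E\,z(c)\le2\ell+\tfrac12 .$$

**Proof.** Let $p=2\ell+2$ and $M=2^\ell$, so that $M\ge16K$.

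*The costs.* The terminal sets of $L_0,R_0,A_0,B_0,\dots,A_{\ell-1},B_{\ell-1}$ partition $T$ into $p$ parts. Fix in advance $2^{\ell+1}-2$ disjoint *pools*, each consisting of $pM$ nonterminals. Distribute each pool uniformly at random among the parts, with $M$ nodes for each part, independently of the other pools. Denote this allocation by $U$. Put any remaining nonterminals in the part of some fixed terminal. Let $c$ be the cost vector of the resulting partition.

*The tree.* The hierarchies $L_\ell$ and $R_\ell$ contain $2^{\ell+1}-2$ hierarchies of positive height, including themselves. Match these with the pools by a rule that depends only on $X_\ell$. Give each of them a *home* part:

- the home of $L_1,\dots,L_\ell$ is the part of $L_0$;
- the home of $R_1,\dots,R_\ell$ is the part of $R_0$;
- every other hierarchy lies within some $A_j$ or $B_j$, and its home is that part.

Represent each hierarchy of positive height by a *hub*, chosen uniformly from the $M$ nodes that its pool gave to its home. Represent each group by a fixed one of its terminals, joined to the other terminals of the group. Join each hub to the representatives of the two halves of its hierarchy. Finally, join the hubs of $L_\ell$ and $R_\ell$ by the *central edge*.

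This is a Steiner tree. Its edges of cost 1 are the central edge and the $2\ell$ edges leading to the representatives of the $A_j$ and $B_j$. Let $V$ be the list of hubs, indexed by pool. The tree is determined by $(X_\ell,V)$. Given $X$, the hubs are independent and uniform in their pools, so $V$ is independent of $X$.

*The central edge.* Fix a certificate for every tree, and fix potentials from Lemma 2.2 for every cost vector. Let $f_0=f_0(X_\ell,V)$ be the flow on the central edge from the hub of $L_\ell$ to the hub of $R_\ell$. Let $\nu$ be the potential of the part of $R_0$ minus the potential of the part of $L_0$. In the sum of Lemma 2.2, zero-cost edges contribute nothing, and each other edge of the tree contributes at most 1. Together with (3), this gives

$$z(c)\le2\ell+\nu\cdot f_0,\qquad |f_0|\le1,\qquad|\nu|\le\sqrt K.\tag{8}$$

Let $g=\mathbb E[\nu\mid X]$. The distribution of $c$ given $X$ depends only on the unordered partition of the terminals. Thus $g$ is an odd function of $X_0$. Since $V$ is independent of $X$, Lemma 4.1 gives

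$$\mathbb E[g\cdot f_0]=\mathbb E\big[\mathbb E[g\mid X_\ell]\cdot f_0\big]\le\sqrt{K2^{-\ell}}\le\tfrac14.\tag{9}$$

*The hubs.* It remains to bound $\mathbb E[(\nu-g)\cdot f_0]$. Condition on $X$. For one pool, consider the operator that takes a function of the hub to its conditional expectation given the allocation of that pool. It averages the function over a uniformly random set of $M$ nodes. The variance of such an average, taken without replacement, is at most $1/M$ times the variance of the function. So the operator fixes constants, and maps functions of mean zero to functions of mean zero with $L^2$ operator norm at most $M^{-1/2}$.

The pools are independent, so conditional expectation from $V$ to $U$ is the tensor product of these operators (compare [22]). Decompose each factor into constants and functions of mean zero. The resulting orthogonal summands have orthogonal images. Every summand other than the constants is contracted by a factor of at most $M^{-1/2}$. Therefore, still given $X$,
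$$\mathbb E\,\big|\mathbb E[f_0\mid U]-\mathbb Ef_0\big|^2\le1/M .$$
The vector $\nu-g$ is a function of $U$ with mean zero and second moment at most $K$. By the Cauchy–Schwarz inequality,

$$\mathbb E[(\nu-g)\cdot f_0]\le\sqrt{K/M}\le\tfrac14.\tag{10}$$

Combining (8), (9), and (10) proves the theorem. ∎

The distribution of costs does not depend on the relaxation. By averaging, every *random* flow relaxation with at most $K$ commodities has a fixed cost vector on which its expected value is at most $\big(1-\frac1{4\ell+2}\big)Z_{\rm dir}(c)$.

**Corollary 4.3.** *There are constants $\beta_1,\beta_2>0$ with the following property. Let $n$ be sufficiently large, let $\log^4n\le K\le n^{1/3}$, and consider Steiner tree problems on the complete graph with $n$ nodes.*

*(a) For every terminal set, some random flow relaxation with at most $K$ commodities has $\mathbb E z(c)\ge(1-\beta_1/\log K)\,Z_{\rm dir}(c)$ for all $c\ge0$.*

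*(b) With $\lfloor n/2\rfloor$ terminals, every random flow relaxation with at most $K$ commodities has $\mathbb Ez(c)\le(1-\beta_2/\log K)\,Z_{\rm dir}(c)$ for some $c\ge0$ with $Z_{\rm dir}(c)>0$.*

**Proof.** Since $K/\log^3n\ge K^{1/4}$, Theorem 3.5 applies with $\ell=\Omega(\log K)$. Its expected relative loss is at most $1/(\ell+1)+1/n$, which gives (a). Theorem 4.2 needs $O(K)$ terminals and $O(K^2\log K)$ other nodes, which gives (b). ∎

## 5. NONUNITARY PROBLEMS

With many independent pairs, even the cutset bound is out of reach of polylogarithmically many commodities. The obstacle is a cycle that serves many pairs: the flow on one of its edges would have to record the direction in which it traverses each pair.

**Theorem 5.1.** *Let $P\ge2$. Consider the complete graph on nodes $s_1,t_1,\dots,s_P,t_P$, with $b=\infty$, requirements $r_{s_it_i}=2$, and no other requirements. There is a distribution on 0–1 cost vectors, each with cutset bound and integer optimum 2, such that every flow relaxation with $K$ commodities satisfies*
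$$\mathbb E\,z(c)\le1+2\sqrt K\,(P-1)^{-1/4}.$$

**Proof.** Give each pair $i$ an independent label $\xi_i=(\theta_i,o_i)$, uniform on $[0,1]\times\{+1,-1\}$. Let $S_i$ consist of $s_i$ and both nodes of every pair $j$ with $o_i(\theta_i-\theta_j)>0$. Let $c^i$ be the incidence vector of $\delta(S_i)$. Only pair $i$ is separated by $S_i$, so the cutset bound and the integer optimum are both 2. The random cost vector is $c^i$ for a uniformly random $i$.

Fix potentials for each cost vector. For $c^i$, let $\mu_i$ be the potential on $S_i$ minus the potential outside $S_i$, and put $\nu_i=o_i\mu_i$. Then $|\nu_i|\le\sqrt K$. Replacing every $\theta_j$ by $1-\theta_j$ shows that $S_i$ has the same distribution for both values of $o_i$. Hence $\mathbb E\nu_i=0$.

Let $q=\lceil\sqrt P\rceil$, and choose a uniformly random set $I$ of $q$ pairs, independently of the labels. Form a cycle that visits these pairs in increasing order of $\theta$, with $s_i$ immediately before $t_i$ if $o_i=1$ and immediately after it otherwise. Join each pair outside $I$ by two parallel edges. This design depends only on $I$ and the labels $\xi_I$. In a fixed certificate for it, let $f_0$ be the flow from the last node of the cycle to the first.

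For $i\in I$, only two edges of the design cross $\delta(S_i)$: the closing edge and $\{s_i,t_i\}$. The closing edge enters $S_i$ if $o_i=1$ and leaves it otherwise. Lemma 2.2 therefore gives $z(c^i)\le1+\nu_i\cdot f_0$. Since $|f_0|\le1$,

$$\mathbb Ez(c)\le1+\mathbb E\,\Big|\frac1q\sum_{i\in I}\mathbb E[\nu_i\mid\xi_I]\Big|,\tag{11}$$

where the inner expectation is taken with $I$ fixed.

The vectors $\bar\nu_i=\mathbb E[\nu_i\mid\xi_i]$ are independent and have mean zero and second moment at most $K$. Their average over $I$ has expected length at most $\sqrt{K/q}$.

For the remainder, use the Efron–Stein decomposition [9]. It writes $\nu_i=\sum_{A\subseteq\{1,\dots,P\}}\nu_i^A$ as a sum of orthogonal terms such that $\mathbb E[\nu_i\mid\xi_I]=\sum_{A\subseteq I}\nu_i^A$ for every fixed $I$. Given $i\in I$, a set $A\not\subseteq\{i\}$ lies in $I$ with probability at most $(q-1)/(P-1)$. Thus
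$$\mathbb E\Big[\big|\mathbb E[\nu_i\mid\xi_I]-\bar\nu_i\big|^2\ \Big|\ i\in I\Big]\le K\,\frac{q-1}{P-1}.$$
By the triangle inequality, the last term of (11) is at most $\sqrt{K/q}+\sqrt{K(q-1)/(P-1)}$. Both $1/q$ and $(q-1)/(P-1)$ are at most $(P-1)^{-1/2}$. ∎

As in Section 4, the bound extends to random relaxations by averaging. It also shows that the dependence on $h$ in Theorem 3.5 cannot be made polylogarithmic for arbitrary requirements.

**Corollary 5.2.** *On the same graph, let $r_{s_it_i}=2P^2$ and let all other requirements be 1. This problem is unitary and has $h=P$. Every random flow relaxation with $K$ commodities has a cost vector with $Z_{\rm dir}(c)>0$ and*
$$\mathbb Ez(c)\le\Big(\tfrac12+\sqrt K(P-1)^{-1/4}+\tfrac1{2P}\Big)Z_{\rm dir}(c).$$

**Proof.** Use the same costs, for which $Z_{\rm dir}\ge2P^2$. Take $P^2$ copies of the design in the preceding proof. For each $j\notin I$, add one edge from $s_j$ to the first node of the cycle. Now $\|f_0\|\le P^2$, and Lemma 2.2 gives $z(c^i)\le P^2+P+\nu_i\cdot f_0$ for $i\in I$. The rest of the argument is unchanged. ∎

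## 6. CONCLUDING REMARKS

For unitary problems with polylogarithmically many classes, any fixed fraction below one of the directed bound is available from a random linear program of nearly linear size. For Steiner trees, in the range of Corollary 4.3, the worst-case loss of the best flow relaxation with $K$ commodities is of order exactly $1/\log K$.

These results have limits. The guarantee holds for each cost vector with high probability, and a single sample need not be strong for all costs at once. An integer solution of (7) need not be a design. For Steiner trees, one further commodity removes this second defect: send one unit from the root to each other terminal, with edge capacities $(|T|-1)x_e$. The constants in Corollary 3.6 are too large for direct computation. Our lower bounds apply to relaxations of the form (2), and not to all linear programs.

Three questions remain open. The proof of Theorem 4.2 uses nonterminals to conceal the hubs, and we do not know whether its conclusion holds for spanning trees. For the problem of Theorem 5.1, the number of commodities needed to approach the cutset bound lies between $\Omega(\sqrt P)$ and $P$. Finally, we do not know whether polylogarithmically many commodities can approach the directed Steiner forest bound of Magnanti and Raghavan.
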